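# Digitized quantum annealing needs polynomial depth to beat chance on the Gaussian binary perceptron with the error-counting energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum annealing has been proposed as a way to train binary neural networks in a time that depends only weakly on the number $N$ of weights. We show that this property can be lost when time is discretized. Consider the binary perceptron with $\alpha N$ Gaussian patterns, for any fixed $\alpha>0$, with the number of errors as its energy. A quantum algorithm that sees the data only through $p\le N^{1/27}$ calls to this energy misclassifies, with high probability, a fraction of the patterns within $p^{5/2}N^{-1/4+o(1)}$ of one half. The same holds for $p$ layers of the quantum approximate optimization algorithm, even with angles optimized on each instance. The exponent $1/4$ is optimal. In contrast, continuous annealing with the same energy beats chance by a constant in a time independent of $N$.

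## I. Introduction

Quantum Annealing (QA) adds a transverse field to a classical energy function and then lowers the field to zero. On a gate-based computer the two terms are applied in alternation. This gives digitized QA or, when the durations of the steps are free parameters, the Quantum Approximate Optimization Algorithm (QAOA) [1]. With enough layers both reproduce the continuous process. For intensive quantities, a number of layers independent of the system size can be enough. Boulebnane, Sud, Shaydulin and Pistoia proved this for short anneals of the Sherrington–Kirkpatrick model, and expected it to extend to other constraint satisfaction problems [2].

The question matters for the proposal of Baldassi and Zecchina [3]. They gave analytical and numerical evidence that QA reaches dense regions of solutions of the binary perceptron, where thermal annealing gets stuck. They concluded that a physical annealer would need a time with at most a mild dependence on $N$. Their main example used the number of errors as the energy, and they reported a qualitatively similar phase diagram for a continuous loss. Torta, Mbeng, Baldassi, Zecchina and Santoro [4] later simulated digitized QA and QAOA for both energies at $N=21$, with good results from a few tens of layers.

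Known limitations of QAOA do not say what happens at large $N$. Those based on overlap gaps exclude near-optimal outputs at constant or at most logarithmic depth [5–7]. Polynomial bounds for constant approximation ratios are known when the transverse field is replaced by Grover's mixer [8], and there are depth bounds for specially constructed objectives [9]. Rigorous barriers for the perceptron concern exact solutions at high load or isolated solutions [10,11].

Here we prove that, for Gaussian patterns and the error-counting energy, polynomially many layers are needed just to improve on a random guess by a constant. The bound covers every quantum algorithm that accesses the data only through that energy. Continuous QA achieves such an improvement in constant time. We know of no earlier separation of this kind for a standard random optimization problem. The two energies of ref. [3] also turn out to differ sharply, since with the continuous loss one layer suffices.

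## II. Energy functions and annealing schemes

Let $M=\lfloor\alpha N\rfloor$ and let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with the labels absorbed in their signs. Ref. [3] uses $\pm1$ entries; our proofs are for Gaussian ones. For $\sigma\in\{\pm1\}^N$ put $t_\sigma(\xi)=\xi\cdot\sigma/\sqrt N$. The two energies are
$$E(\sigma)=\sum_{\mu}\Theta\big(-t_\sigma(\xi^\mu)\big),\qquad E^{(1)}(\sigma)=\sum_\mu|t_\sigma(\xi^\mu)|\,\Theta\big(-t_\sigma(\xi^\mu)\big),$$
where $\Theta$ is the Heaviside function. Performance is always measured by the advantage over chance,
$$\mathrm{adv}(\sigma)=1-\frac{2E(\sigma)}M=\frac1M\sum_\mu \operatorname{sgn}t_\sigma(\xi^\mu).$$

Let $X_i,Y_i,Z_i$ be the Pauli matrices, with $E$ diagonal in the $Z$ basis. Continuous QA starts from $|+\rangle^{\otimes N}$ and evolves under
$$\hat H(t)=E-\Gamma(t)\sum_iX_i .$$
As in ref. [3], the Hamiltonian is extensive and $\hbar=1$. QAOA with $p$ layers prepares
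$$\prod_{s=1}^p\Big(e^{-\mathrm i\beta_s\sum_iX_i}\,e^{-\mathrm i\theta_sE}\Big)|+\rangle^{\otimes N}.$$
Digitized QA is a particular choice of the angles. In all cases the output $\sigma$ is obtained by measuring the $Z_i$.

More generally, a *call* to $E$ is a unitary $|\sigma,b\rangle\mapsto e^{\mathrm i\theta_bE(\sigma)}|\sigma,b\rangle$, where the control $b$ takes at most $M+1$ values. The choice $\theta_b=2\pi b/(M+1)$ is equivalent to evaluating $E$ exactly, in superposition. A *$p$-call algorithm* alternates $p$ calls with arbitrary unitaries on a finite workspace of any size, and then measures $\sigma$. Its angles and unitaries do not depend on the patterns.

## III. Connection with which-path measurements

We first describe the mechanism informally. Flipping one weight changes the classification of about $\sqrt N$ patterns, so it changes $E$ by about $N^{1/4}$. A step with angle $\theta\gg N^{-1/4}$ therefore scrambles the relative phases of neighboring configurations. A step with a smaller angle is coherent, but responds only weakly to each pattern. Continuous QA escapes this dilemma because the transverse field averages the roughness of $E$ while the phase accumulates.

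The difficulty is that scrambling is unitary. A later step might undo it, as in a spin echo, and we must show that nothing can be gained in this way.

Following Zhandry's method of recording queries [12], we treat each pattern as a quantum particle in $\mathbb R^N$. A call at $\sigma$ puts a jump in its wave function across the hyperplane $\xi\cdot\sigma=0$. The jump occasionally gives the particle a momentum along $\sigma$ so large that all of $\sigma$ can be read from it. The patterns thus act as which-path detectors. We show that calls at other configurations are very unlikely to erase all such records, even when they are chosen adaptively.

Only small net angles then contribute to the output distribution. This distribution therefore barely responds to any one pattern, which forces the advantage to be small.

We control adaptive algorithms with a completely bounded norm, whose role in query complexity was identified in ref. [13]. Its multiplicativity turns a constant loss of coherence into an exponential one, in the spirit of indistinguishability amplification [14].

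## IV. Depth versus accuracy: analytical results

**Theorem 1.** *Fix $\alpha>0$ and $0<\varepsilon\le10^{-3}$, and let $N$ be large enough. For Gaussian patterns, every algorithm with $1\le p\le N^{1/27}$ calls to $E$ satisfies*
$$\mathbb P\Big(|\mathrm{adv}(\sigma)|\ge p^{5/2}N^{-1/4+6\varepsilon}\Big)\le e^{-pN^{\varepsilon}}.$$
*The probability is over the patterns and the measurement.*

The threshold tends to zero throughout this range of $p$. The tail bound is strong enough to allow angles chosen with full knowledge of the instance.

**Corollary 2.** *In the same setting, the following holds with probability at least $1-e^{-N^\varepsilon/4}$ over the patterns. For all $1\le p\le N^{1/27}$ and all angles, QAOA with $p$ layers and energy $E$ outputs a configuration with $|\mathrm{adv}(\sigma)|\ge p^{5/2}N^{-1/4+6\varepsilon}$ with probability at most $e^{-pN^\varepsilon/2}$.*

In particular, a variational loop with polynomially many runs does not help. Both statements are proved in Appendices A–D. The following counterparts are proved in Appendix E.

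**Theorem 3.** *Fix $\alpha>0$ and take Gaussian patterns. In each case there is a constant $c>0$ such that the bound holds for all large $N$.*

*(a) Let $\Gamma$ be a non-increasing $C^1$ schedule on $[0,T]$, independent of $N$, with $\Gamma'(0)<0$ and $\Gamma(T)=0$. Continuous QA with energy $E$ has $\mathbb E\,\mathrm{adv}\ge c$.*

*(b) One QAOA layer with energy $E$ and suitable angles has $\mathbb E\,\mathrm{adv}\ge cN^{-1/4}$.*

*(c) One QAOA layer with energy $E^{(1)}$ and suitable angles has $\mathbb E\,\mathrm{adv}\ge c$.*

By Theorem 1 and part (b), the best expected advantage obtainable from $N^{o(1)}$ calls to $E$ is $N^{-1/4+o(1)}$.

Part (a) includes every fixed linear ramp. First-order digitization of such a ramp has error $O(N^2/p)$ in norm. So the QAOA depth needed for a small constant advantage lies between $N^{1/27}$ and $O(N^2)$, while the continuous annealing time is $O(1)$.

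## V. Conclusions

For Gaussian patterns, the weak size dependence proposed in ref. [3] cannot be carried over to any scheme that uses the error count in discrete calls. Parts (a) and (c) of Theorem 3 show that the obstruction to beating chance needs both discrete time and a discontinuous loss. As in ref. [3], we compare schemes that are given the same energy function. Our bound does not apply to algorithms that read the patterns directly.

The result is asymptotic and does not conflict with ref. [4], where $N^{1/4}\approx2$. We do not expect the exponent $1/27$ to be optimal. Heuristically, $p$ steps of angle $1/p$ give each spin a random phase of variance $\sqrt N/p$, which suggests a threshold at $p\sim\sqrt N$ for digitized QA. We have not proved this, and the case of $\pm1$ patterns remains open.

## Appendix A: A norm for averages over the patterns

In Appendices A–D we put $\kappa=N^\varepsilon$ and take $N$ large. The positive constants $c,C$ and all asymptotic estimates depend only on $\alpha$ and $\varepsilon$.

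Let $\mathcal X$ be the set of configurations whose first spin is $+1$. Distinct points of $\mathcal X$ are never opposite. Fix disjoint nonempty sets $A_1,\dots,A_k\subset\mathcal X$. A *path* is a tuple $\mathbf x=(x^1,\dots,x^k)\in A_1\times\dots\times A_k$.

A *circuit* consists of a unit vector $w$ in a Hilbert space $\mathcal K$, contractions $U_1,\dots,U_k$, and for each $j$ mutually orthogonal projections $P_j(x)$, $x\in A_j$. For a function $F$ on paths with values in a Hilbert space, define
$$\|F\|_*=\sup_{\text{circuits}}\Big\|\sum_{\mathbf x}F(\mathbf x)\otimes w_{\mathbf x}\Big\|,\qquad w_{\mathbf x}=U_kP_k(x^k)\cdots U_1P_1(x^1)w.\tag{A1}$$

We use the theorem of Christensen–Sinclair and Paulsen–Smith [15] in the following form:
$$\|F\|_*=\inf\Big\{\prod_j\max_{x\in A_j}\|B_j(x)\|\ :\ F(\mathbf x)=B_k(x^k)\cdots B_1(x^1)\Big\}.$$
Here the $B_1(x)$ are vectors and the other $B_j(x)$ are operators between Hilbert spaces.

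To see that this is their theorem, note first that a factorization writes the sum in (A1) as a product of the operators $\sum_xB_j(x)\otimes U_jP_j(x)$ applied to $w$. This gives "$\le$". The infimum is the norm of $F$ as a column over the Haagerup tensor product $\ell_\infty(A_k)\otimes_h\dots\otimes_h\ell_\infty(A_1)$. By ref. [15], this space has a completely isometric representation
$$a_k\otimes\dots\otimes a_1\mapsto V_k\pi_k(a_k)\cdots V_1\pi_1(a_1)V_0,$$
with $*$-representations $\pi_j$ and contractions $V_j$. This gives "$\ge$".

Taking tensor products of factorizations yields the consequence we need:
$$\|F\otimes F'\|_*\le\|F\|_*\|F'\|_*.\tag{A2}$$

Let $\Omega(\xi)$ be the square root of the standard Gaussian density on $\mathbb R^N$, and write $t_j=t_{x^j}(\xi)$. For a scalar function $f(\mathbf x,\xi)$, we write $\|f\|_*$ for the norm of $\mathbf x\mapsto f(\mathbf x,\cdot)\Omega\in L^2(\mathbb R^N)$. If $f=\prod_jg_j(t_j)$, the sum in (A1) is
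$$\Omega(\xi)\,U_kD_k\cdots U_1D_1w,\qquad D_j=\sum_{x\in A_j}g_j(t_x(\xi))P_j(x).$$
We can thus apply the factors in order of their index, each at a cost of at most $\|g_j\|_\infty$.

## Appendix B: Analysis of a single pattern

Let $k\le N$ and $\gamma_1,\dots,\gamma_k\in[-\pi/2,\pi/2]$, with $\gamma=\max_j|\gamma_j|\ge1/N$. We study
$$\varphi(\mathbf x,\xi)=\prod_je^{\mathrm i\gamma_j\operatorname{sgn}t_j}.$$
Put $\gamma_0=\min\{\gamma,1/(k\kappa)\}$ and $K=\kappa\sqrt N$. Let $\Lambda$ be the least power of two with
$$\Lambda\ge\kappa^2K\big(k+k^7\gamma^4/\gamma_0^2\big),\tag{B1}$$
and put $R=2k\Lambda$ and $m=\lceil\kappa R/\gamma_0^2\rceil$. These numbers are at most $N^{13}$. We call errors of size $O(N^{-100})$ *negligible*.

Let $J=\{j:|\gamma_j|\ge\gamma_0\}$. Indices in $J$ are *strong* and the others are *weak*. About the angles and $J$, this appendix uses only
$$|\gamma_j|\le\gamma\ \text{ for all }j,\qquad|\gamma_j|\ge\gamma_0\ \text{ for }j\in J,\qquad\sum_{j\notin J}|\gamma_j|\le1/\kappa.\tag{B2}$$

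### 1. Momentum space

Define the momentum $q\in\mathbb R^N$ by expanding in the waves $e^{\mathrm iq\cdot\xi/\sqrt N}$. Multiplication by $e^{\mathrm i\lambda t_x}$ shifts $q$ by $\lambda x$.

In the state $\Omega$, the $q_i$ are centered Gaussians of variance $N/4$. Hence $\Omega$ differs negligibly from its projection $\Omega'$ on $\{\|q\|_\infty\le K\}$. Whenever we discuss momentum supports we replace $\Omega$ by $\Omega'$. By the last remark of Appendix A, this changes each product below negligibly.

For $x\in\mathcal X$ define the *tubes* and the set of *records* of $x$:
$$\mathcal T_\rho(x)=\mathbb Rx+[-\rho,\rho]^N,\qquad\mathcal R(x)=\{\lambda x:|\lambda|>2R\}+[-R,R]^N.$$

**Lemma 4.** *Let $x,x',y\in\mathcal X$.*

*(a) If $x\notin\{x',y\}$, then $\mathcal R(x)$ is disjoint from $\mathcal T_R(x')+\mathbb Ry$.*

*(b) If $q$ and $q+\tau y$ both lie in $\bigcup_{x\ne y}\mathcal T_\rho(x)$, then $|\tau|\le2\rho$.*

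*Proof.* (a) The sign vectors $(x_ix_i')_i$ and $(x_iy_i)_i$ are both nonconstant. A subset of $\{\pm1\}^2$ with no opposite pair has a constant coordinate. So there are two sites at which both vectors take opposite values. Averaging $x_i(\lambda x+\lambda'x'+\tau y)_i$ over these sites gives $\|\lambda x+\lambda'x'+\tau y\|_\infty\ge|\lambda|$. A common point of the two sets would therefore have $|\lambda|\le2R$.

(b) For $q\in\mathcal T_\rho(x)$ with $x\ne y$ we have $|\max_iq_iy_i+\min_iq_iy_i|\le2\rho$, since $x_iy_i$ takes both signs. Adding $\tau y$ to $q$ changes this sum by $2\tau$. ∎

**Lemma 5.** *Let $g\in L^2\cap L^\infty(\mathbb R)$, $D=\sum_{y\in A_j}g(t_y)P_j(y)$ and $\psi\in L^2(\mathbb R^N;\mathcal K)$.*

*(a) If $\psi=u\Omega$, where $u$ is smooth and $u,\nabla u$ are bounded, then*
$$\|D\psi\|^2\le C\|g\|_2^2\,\|\psi\|\big(\|\psi\|+\|\Omega\nabla u\|\big).$$

*(b) If $\psi$ has momentum in $\bigcup_{x\in\mathcal X\setminus A_j}\mathcal T_\rho(x)$, then $\|D\psi\|^2\le\rho\|g\|_2^2\|\psi\|^2$.*

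*Proof.* We have $\|D\psi\|^2=\sum_y\|g(t_y)P_j(y)\psi\|^2$.

(a) Let $G$ be the standard Gaussian density on $\mathbb R$. For smooth $f\ge0$,
$$G(t)f(t)\le C\int(f+|f'|)G.$$
Indeed, average $f(t)\le f(s)+\int_{[s,t]}|f'|$ over $s\in[-1,1]$, and note that $G\ge cG(t)$ between $s$ and $t$. Apply this to $f=\|P_j(y)u\|^2$ on each line parallel to $y$. Multiply by $|g(t)|^2$, integrate, sum over $y$ and use Cauchy–Schwarz.

(b) Fourier transform $P_j(y)\psi$ in the directions orthogonal to $y$. By Lemma 4(b), each resulting function of $t_y$ has its spectrum in an interval of length $2\rho$. Its squared supremum is then at most $\rho/\pi$ times its squared $L^2$ norm. ∎

### 2. Products with few factors

Fix an even Schwartz probability density with spectrum in $[-1,1]$, and let $S$ be its convolution with $\operatorname{sgn}$. Split the sign function into low and high frequencies:
$$L(t)=S(\Lambda t),\qquad H=\operatorname{sgn}-L.$$
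Then $|L|\le1$, the spectrum of $L$ lies in $[-\Lambda,\Lambda]$, and $\|H\|_1,\|H\|_2^2\le C/\Lambda$.

**Lemma 6.** *Let $f=\prod_{a\in I}L(t_a)$ with $|I|\le100/\varepsilon$, and let $j\notin I$. For $g\in L^2\cap L^\infty$ and $l>\max(I\cup\{j\})$,*
$$\|g(t_j)f\|_*\le C(\log N)^{|I|}\|g\|_2,\qquad\|H(t_j)H(t_l)f\|_*\le C(\log N)^{|I|}\frac{\sqrt K}{\Lambda}.$$

*Proof.* The function $S_1(t)=S(t)-S(t/2)$ is Schwartz, and
$$L(t)=S(t)+\sum_{\lambda=2,4,\dots,\Lambda}S_1(\lambda t).$$
Call $S^{(n)}(t)$ a *piece* of scale $1$ and $S_1^{(n)}(\lambda t)$ a piece of scale $\lambda$. Only boundedly many orders of derivative $n$ will occur. A piece is bounded and has spectrum in $[-\lambda,\lambda]$. For $\lambda\ge2$ its squared $L^2$ norm is $O(1/\lambda)$. It suffices to prove both bounds, without the logarithms, when $f$ is a product of pieces.

*First bound.* We show by induction on the number of pieces that a product $f$ with largest scale $\lambda$ satisfies
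$$\|f\|_*^2\le C/\lambda,\qquad\|\nabla f\|_*^2\le C\lambda.\tag{B3}$$
The empty product has $\lambda=1$.

If (B3) holds for $f$, Lemma 5(a) shows that $f$ followed by a factor $g$ has squared norm at most $C\|g\|_2^2$. Later pieces cost only constants. Taking $g$ to be the piece of largest scale proves the first inequality of (B3) for a longer product; the case $\lambda=1$ is trivial.

The gradient is a sum of products of the same length. Each is multiplied by a scale at most $\lambda$ and by a unit vector $x^a/\sqrt N$, which costs nothing by (A2). This completes the induction. The argument just given for a general $g$ proves the first bound.

*Second bound.* Fix a circuit, assign the scale $\Lambda$ to $H$, and apply the factors in order. At each stage call one applied factor of largest scale the *leader*, choosing $H(t_j)$ once it has been applied. Let $\lambda_1$ be its scale. Let $\lambda_2$ be the maximum of $K$ and the scales of the other applied factors. We claim that the current vector $\psi$ satisfies
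$$\|\psi\|^2\le CK/(\lambda_1\lambda_2).$$
Initially this holds with $\lambda_1=1$ and $\lambda_2=K$.

Before the last step, all applied factors other than the leader are pieces. So $\psi$ has momentum in the tubes $\mathcal T_{C\lambda_2}(x)$, where $x$ ranges over the set $A_a$ of the leader. After the next factor, of scale $\lambda$, the squared norm is at most
$$C\min\Big\{\frac K{\lambda_1\lambda_2},\ \frac K{\lambda_1\lambda},\ \frac1\lambda\Big\}.$$
The three terms come from the supremum bound, Lemma 5(b) and the first bound. When $\lambda=1$ the first term is the smallest, and at the initial step the second term is not needed. The third term is asserted only up to and including $H(t_j)$.

If the new factor does not become the leader, the first two terms give the claim. If it does, the new parameters are $\lambda$ and $\max\{K,\lambda_1\}$, and the last two terms give the claim. After $H(t_l)$ we have $\lambda_1=\lambda_2=\Lambda$. ∎

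Now write $e^{\mathrm i\gamma_a\operatorname{sgn}t_a}=\ell_a+h_a$, where
$$\ell_a=\cos\gamma_a+\mathrm i\sin\gamma_a\,L(t_a),\qquad h_a=\mathrm i\sin\gamma_a\,H(t_a).$$
Note that $|\ell_a|\le1$. Let $W$ be a product of weak factors $\ell_a$ with distinct indices $a\neq j$, and expand it in the $L(t_a)$. By (B2), the constant term is $1-o(1)$, and the coefficients of degree $s$ have total modulus at most $\kappa^{-s}/s!$. Degrees above $100/\varepsilon$ are negligible. Lemma 6 therefore gives
$$\|g(t_j)(W-1)\|_*\le o(1)\|g\|_2+O(N^{-100})\|g\|_\infty.\tag{B4}$$
If $l$ exceeds $j$ and all indices in $W$, it also gives
$$\|H(t_j)H(t_l)W\|_*\le C\sqrt K/\Lambda.\tag{B5}$$

### 3. Creation of records

We next consider circuits in which the strong points $\mathbf x_J=(x^j)_{j\in J}$ are copied to an extra register. Put $\|F\|_J=\big\||\mathbf x_J\rangle\otimes F\big\|_*$. By (A2), $\|F\|_J\le\|F\|_*$. Applying to $F$ a contraction that depends only on $\mathbf x_J$ does not increase $\|F\|_J$.

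For a tuple $z$ of strong points, let $\mathcal V(z)$ be the union of the tubes $\mathcal T_R(x)$ over all $x\in\mathcal X$ except those in $A_j\setminus\{z^j\}$, $j\in J$.

**Lemma 7.** *For every $j\in J$,*
$$\big\|\mathbf 1_{q\notin\mathcal R(x^j)}\,\varphi\Omega\big\|_J^2\le1-\frac{c\gamma_0^2}R.$$
*Moreover,*
$$\big\|\mathbf 1_{q\notin\mathcal V(\mathbf x_J)}\,\varphi\Omega\big\|_J\le\eta:=\frac{C\gamma_0}{\kappa k\sqrt R}.$$

*Proof.* Expand according to the first two high-frequency factors:
$$\varphi=\prod_a\ell_a+\sum_jh_j\prod_{a\ne j}\ell_a+\sum_{j<l}h_jh_l\prod_{a<l,\,a\ne j}\ell_a\prod_{a>l}(\ell_a+h_a).\tag{B6}$$
To bound the $J$-norm of a term in the last sum, we may drop the strong $\ell_a$ and then all factors after $l$. By (B5) and (B1), that sum has $J$-norm at most $Ck^2\gamma^2\sqrt K/\Lambda\le\eta$.

The first term of (B6) has momentum in $[-R,R]^N$. The term with the single factor $h_j$ has momentum in $\mathcal T_R(x^j)$. All these sets lie in $\mathcal V(\mathbf x_J)$, which proves the second statement.

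For the first statement, fix $j\in J$ and a circuit. Write
$$[f]=\sum_{\mathbf x}|\mathbf x_J\rangle\otimes f\Omega\otimes w_{\mathbf x},\qquad\nu=\|[1]\|.$$
Strong phases do not change the norm of $[f]$, so (B2) gives $\|[\varphi]\|\le\nu+1/\kappa$. We may therefore assume $\nu\ge1/2$.

Put $B=\prod_{a\ne j}\ell_a$. We claim that, for real $f$ with $\|f\|_\infty=O(1)$ and $\|f\|_1=O(1/R)$,
$$\big\langle[B],[f(t_j)B]\big\rangle=\nu^2\int fG+o(1/R).\tag{B7}$$
By splitting $f$ into its positive and negative parts, we may take $f=g^2$. Since $x^j$ is stored in the register, the left side is then $\|[g(t_j)B]\|^2$.

By (B4), we may replace $B$ by the product $B'$ of its strong factors, at a cost $o(1/R)$. The result is a combination of the numbers $\mathbb E\,g(t_j)^2|B'|^2$, one for each value of $\mathbf x_J$, with nonnegative weights of sum $\nu^2$. Given $t_j$, each other $t_a$ is Gaussian with variance at least $1/N$. Also $1-|\ell_a|^2\le2|H(t_a)|$. Hence
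$$\mathbb E\big(1-|B'|^2\,\big|\,t_j\big)\le Ck\sqrt N/\Lambda=o(1),$$
and (B7) follows.

Fix a real odd Schwartz function $v$ with spectrum in $\{3\le|\tau|\le4\}$ and $\int v\operatorname{sgn}=1$. The test vector $\Phi=[v(Rt_j)B]$ has momentum in $\mathcal R(x^j)$. The spectra of $v(R\,\cdot)$ and $L$ are disjoint, so $\int v(Rt)H(t)\,dt=1/R$. Thus (B7) gives
$$\|\Phi\|^2\le\frac CR,\qquad\big\langle\Phi,[H(t_j)B]\big\rangle=\frac{\nu^2G(0)+o(1)}R.$$

By Lemma 4(a), $\Phi$ is orthogonal, up to negligible errors, to the first term of (B6) and to the terms with a single $h_a$, $a\ne j$. Therefore
$$|\langle\Phi,[\varphi]\rangle|\ge c\gamma_0/R-C\eta/\sqrt R.$$
Since $\eta=o(\gamma_0/\sqrt R)$, the part of $[\varphi]$ with momentum in $\mathcal R(x^j)$ has norm at least $c\gamma_0/\sqrt R$. As $\|[\varphi]\|\le1$, the first statement follows. ∎

## Appendix C: Decay of large phases

We now show that with $m$ patterns the extra register is unnecessary, because the momenta hold the same information. Let $\chi(\mathbf x)=\mathbb E_\xi\,\varphi(\mathbf x,\xi)$.

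**Proposition 8.** *Let $k\le N$, let $A_1,\dots,A_k\subset\mathcal X$ be disjoint, and let $1/N\le\gamma=\max_j|\gamma_j|\le\pi/2$. For every integer $n\ge0$,*
$$\|\chi^n\|_*\le2\exp\left(-\frac{c\,n}{\kappa^8\sqrt N\,(k^2\gamma^{-2}+k^{12})}\right).$$

*Proof.* We have $\gamma_0^{-2}\le\gamma^{-2}+k^2\kappa^2$ and $\gamma/\gamma_0\le2k\kappa$. So (B1) gives
$$m\le C\kappa^8\sqrt N\,(k^2\gamma^{-2}+k^{12}).$$
By (A2) and $\|\chi\|_*\le1$, it suffices to prove $\|\chi^m\|_*\le1/2$.

Fix a circuit and give it $m$ patterns. Define
$$\psi_0=\Omega^{\otimes m}\otimes w,\qquad\psi_l=U_lD_l\psi_{l-1},\qquad D_l=\sum_{y\in A_l}O_yP_l(y),$$
where $O_y=\prod_{\mu\le m}e^{\mathrm i\gamma_l\operatorname{sgn}t_y(\xi^\mu)}$. Then $\sum_{\mathbf x}\chi(\mathbf x)^mw_{\mathbf x}$ is the partial inner product of $\psi_k$ with $\Omega^{\otimes m}$.

Let $J_l=J\cap\{1,\dots,l\}$. Split the sum over paths as $\psi_l=\sum_z\psi_{l,z}$, according to $z=(x^j)_{j\in J_l}$. Let $\mathcal G_z$ be the set of momenta $(q^1,\dots,q^m)$ such that:

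- every $q^\mu$ lies in $\mathcal V(z)$, defined with $J_l$ in place of $J$;
- for every $j\in J_l$, some $q^\mu$ lies in $\mathcal R(z^j)$.

Let $Q_z$ be the projection on $\mathcal G_z$. Condition (B2) still holds if the angles after $l$ are set to zero and $J$ is replaced by $J_l$. A union bound, Lemma 7 and (A2) therefore give, for every circuit and every $l$,
$$\sum_z\|(1-Q_z)\psi_{l,z}\|^2\le b^2:=m\eta^2+k(1-c\gamma_0^2/R)^m\le\frac C{\kappa k^2}.\tag{C1}$$
For the second term we used that $m$ copies of $|\mathbf x_J\rangle$ are isometric to one copy.

Put $\tilde\psi_l=\sum_zQ_z\psi_{l,z}$. We claim that
$$\|\tilde\psi_l-U_lD_l\tilde\psi_{l-1}\|\le2b.\tag{C2}$$
Since $U_l$ is a contraction that commutes with the $Q_z$, we may take $U_l=1$.

Let $z$ range over the tuples of stage $l-1$. For $y\in A_l$, let $Q_z^y$ be the projection on $\mathcal G_z+(\mathbb Ry)^m$. Let $z'$ be $(z,y)$ if $l$ is strong and $z$ otherwise. These projections have three properties.

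1. $Q_z^y$ commutes with $O_y$, because $O_y$ shifts momenta only along $y$.
2. $Q_z^y\ge Q_z\ge Q_{z'}$.
3. For fixed $y$, the $Q_z^y$ are mutually orthogonal. Indeed, suppose $z^j\ne\bar z^j$. Every point of $\mathcal G_z$ has a component in $\mathcal R(z^j)$. By Lemma 4(a), this set is disjoint from $\mathcal V(\bar z)+\mathbb Ry$.

Now start from
$$D_l\tilde\psi_{l-1}=\sum_{y,z}O_yQ_zP_l(y)\psi_{l-1,z}$$
and replace $Q_z$ by $Q_z^y$. By properties 2 and 3, the errors for different $(y,z)$ are orthogonal. By (C1) at stage $l-1$, their sum has norm at most $b$.

Next move $Q_z^y$ to the left of $O_y$ and replace it by $Q_{z'}$. The errors are again orthogonal, and by (C1) at stage $l$ their sum has norm at most $b$. The result is $\tilde\psi_l$, which proves (C2).

It follows that $\|\psi_k-\tilde\psi_k\|\le(2k+1)b=o(1)$. Since $J$ is nonempty, $\tilde\psi_k$ is supported on momenta that contain a record. It is therefore orthogonal to $\Omega'^{\otimes m}$. Hence $\|\chi^m\|_*=o(1)$. ∎

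## Appendix D: Proof of the lower bounds

### 1. Removal of the large frequencies

Almost surely $E(-x)=M-E(x)$ for all $x$. Extend any $h\in\mathbb Z^{\mathcal X}$ to the whole cube by this rule, and run the algorithm with $h$ in place of $E$. Fix a function $O(\sigma)$ with $|O|\le1$, and let $f(h)$ be its expectation on the output. Expanding the $p$ calls in the ket and the $p$ calls in the bra gives
$$f(h)=\sum_{\theta_1,\dots,\theta_{2p}}\ \sum_{y^1,\dots,y^{2p}\in\mathcal X}e^{\mathrm i\sum_s\theta_sh(y^s)}\big\langle w',U_{2p}P_{2p}(y^{2p},\theta_{2p})\cdots U_1P_1(y^1,\theta_1)w\big\rangle.$$
Here $w,w'$ are unit vectors, the $U_s$ are contractions, and each $P_s$ is a family of mutually orthogonal projections. Each $\theta_s$ takes at most $2M+2$ values.

In a given term, let $x^1,\dots,x^k$ be the distinct points among the $y^s$, in order of first appearance. Let $c_j\in(-\pi,\pi]$ be the sum of the angles at $x^j$, modulo $2\pi$.

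Let $E'$ be the error count of $n=\lfloor M/2\rfloor$ independent patterns, and put $\bar f(h)=\mathbb Ef(h+E')$. This average multiplies each term by $e^{\mathrm in\sum_jc_j/2}\chi(\mathbf x)^n$, with $\gamma_j=-c_j/2$. Set
$$\theta_*=\kappa^5p^{3/2}N^{-1/4}.$$
Write $\bar f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm hi}$ contains the terms with $\max_j|c_j|\ge\theta_*$.

**Lemma 9.** $\ \sup_h|f_{\rm hi}(h)|\le\delta:=e^{-cp\kappa^2}$.

*Proof.* Fix the angles and the partition of $\{1,\dots,2p\}$ that records which $y^s$ coincide. There are at most $(2M+2)^{2p}(2p)^{2p}$ choices, and they determine $k$ and the $c_j$.

As in color coding [16], assign each point of $\mathcal X$ independently and uniformly to one of $k$ sets $A_1,\dots,A_k$. A tuple of distinct points lies in $A_1\times\dots\times A_k$ with probability $k^{-k}$, and other tuples never do. The sum over distinct points is therefore $k^k$ times the average of a sum over paths.

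Each sum over paths has the form $\sum_{\mathbf x}\chi(\mathbf x)^n\langle w',w_{\mathbf x}\rangle$ for a circuit as in Appendix A. To see this, absorb the phases $e^{\mathrm ic_jh(x^j)}$ in the contractions. For a point that appears more than once, introduce an ancilla and do the following.

- At the first appearance, copy the point with $\sum_xP_s(x,\theta_s)\otimes|x\rangle$.
- At each intermediate appearance, test it with $\sum_xP_s(x,\theta_s)\otimes|x\rangle\langle x|$.
- At the last appearance, erase it with $\sum_xP_s(x,\theta_s)\otimes\langle x|$.

These maps are contractions, so only the first appearances remain as path variables.

Now apply Proposition 8 with $k\le2p$ and $\gamma\ge\theta_*/2$. Our assumptions on $p$ and $\varepsilon$ give $p^{13}\kappa^{10}\le\sqrt N$. Hence
$$k^2\gamma^{-2}+k^{12}\le\frac{C\sqrt N}{p\kappa^{10}},\qquad\|\chi^n\|_*\le2e^{-cp\kappa^2}.$$
The counting factors total $N^{O(p)}$ and are absorbed by decreasing $c$. ∎

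### 2. Proof of Theorem 1

We have $\sup|f_{\rm lo}|\le1+\delta\le2$. For $d\in\{\pm1\}^{\mathcal X}$, the sequence $s\mapsto f_{\rm lo}(h+sd)$, $s\in\mathbb Z$, is a finite exponential sum. Its frequencies lie in $[-\omega_0,\omega_0]$, where $\omega_0=2p\theta_*=o(1)$.

Write $\Delta_dF(h)=F(h+d)-F(h)$. Bernstein's inequality gives
$$\sup|\Delta_df_{\rm lo}|\le\tau\sup|f_{\rm lo}|,\qquad\tau=C\omega_0.$$
To prove it on the integers, take a smooth $\zeta$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On our sequence, $\Delta_d$ acts as the multiplier $(e^{\mathrm i\omega}-1)\zeta(\omega/\omega_0)$. Its Fourier coefficients are $O\big(\omega_0^2/(1+\omega_0^2s^2)\big)$, so their moduli sum to $O(\omega_0)$. Differences create no new frequencies, so the inequality can be iterated.

Let $I$ be a set of at most $M/2$ patterns, and choose $n$ other patterns to form $E'$. For $\mu\in I$ write $\xi^\mu=s_\mu\tilde\xi^\mu$, with independent uniform signs $s_\mu$. Condition on the $\tilde\xi^\mu$ and on the remaining patterns outside $E'$. On $\mathcal X$ we then have
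$$E=E'+h_0+\sum_{\mu\in I}\frac{1-s_\mu}2\,d_\mu,\qquad d_\mu(x)=\operatorname{sgn}t_x(\tilde\xi^\mu),$$
for a fixed integer-valued $h_0$.

Take $O(\sigma)=\prod_{\mu\in I}\operatorname{sgn}t_\sigma(\tilde\xi^\mu)$. The conditional expectation of $O(\sigma)\prod_{\mu\in I}s_\mu$ equals $\big(\prod_{\mu\in I}(-\tfrac12\Delta_{d_\mu})\big)\bar f(h_0)$. Therefore
$$\Big|\mathbb E\prod_{\mu\in I}\operatorname{sgn}t_\sigma(\xi^\mu)\Big|\le2\tau^{|I|}+\delta.\tag{D1}$$

Let $r=2\lceil p\kappa\rceil$ and expand $\mathrm{adv}(\sigma)^r$. Apply (D1) to each monomial, with $I$ the set of indices of odd multiplicity. The numbers $\tau^{|I|}$ are the mixed moments of independent signs of mean $\tau$. The subgaussian moment bound for such signs gives
$$\mathbb E\,\mathrm{adv}(\sigma)^r\le2\big(\tau+C\sqrt{r/M}\big)^r+\delta\le2\big(C\kappa^5p^{5/2}N^{-1/4}\big)^r+\delta.$$
By Markov's inequality, the probability in Theorem 1 is at most $2(C/\kappa)^r+\delta N^{r/4}\le e^{-p\kappa}$. ∎

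### 3. Proof of Corollary 2

For fixed patterns and $p$, the output probability in question is a nonnegative trigonometric polynomial in the $2p$ angles. Its degree in each is at most $D=\max\{M,2N\}$. Every Fourier coefficient is bounded in modulus by the mean over the angles. So the supremum is at most $(2D+1)^{2p}$ times that mean.

By Theorem 1, the mean has expectation at most $e^{-p\kappa}$. The supremum therefore exceeds $e^{-p\kappa/2}$ with probability at most $(2D+1)^{2p}e^{-p\kappa/2}\le e^{-p\kappa/3}$. Summing over $p$ completes the proof. ∎

## Appendix E: Real-time annealing and single layers

We prove Theorem 3 by removing one pattern, $\xi=\xi^1$. A superscript $0$ refers to the evolution without it. Put
$$\mathcal Y=\frac1{\sqrt N}\sum_i\xi_iY_i,\qquad\mathcal Z=\frac1{\sqrt N}\sum_i\xi_iZ_i,\qquad\bar X=\frac1N\sum_iX_i.$$
We use $Y_iZ_i=\mathrm iX_i$ and $\mathbb E_\xi[\xi_i\operatorname{sgn}\mathcal Z]=\sqrt{2/(\pi N)}\,Z_i$, together with the same identity for $\mathcal Y$.

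### 1. Continuous annealing

Constants here may depend on the schedule. Let $\nu(t)=1-\mathbb E\langle\bar X\rangle_t\ge0$. The expectation of $\hat H(t)+N\Gamma(t)$ starts at $M/2$ and has derivative $N\Gamma'(t)\nu(t)$. This is the energy argument of ref. [17], and it gives
$$\mathbb E\,\mathrm{adv}=\frac{2N}M\int_0^T|\Gamma'(t)|\,\nu(t)\,dt.$$
It suffices to prove $\nu(t)\ge ct^2$ on a fixed interval $[0,t_0]$.

We first bound $\mathbb E\langle\mathcal Y\rangle_t$ from above. Put $h_i=N^{-1/2}\sum_\mu\xi_i^\mu$. By symmetry among the patterns, $M\,\mathbb E\langle\mathcal Y\rangle_t=\mathbb E\sum_ih_i\langle Y_i\rangle_t$. We have $\mathbb E\sum_ih_i^2=M$ and $\langle Y_i\rangle^2\le2(1-\langle X_i\rangle)$. Cauchy–Schwarz gives
$$|\mathbb E\langle\mathcal Y\rangle_t|\le\sqrt{2N\nu(t)/M}.\tag{E1}$$
The same symmetry gives $\mathbb E\|\mathcal Y\psi_t\|^2\le\mathbb E\|\Xi\|^2/M\le C$, where $\Xi$ is the $M\times N$ matrix of patterns. Also $\mathbb E\|\mathcal Y\psi_t^0\|^2=1$.

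Next we compute $\mathbb E\langle\mathcal Y\rangle_t$ for small $t$. Let $U^0(t,s)$ be the propagator without the pattern. Up to a global phase,
$$\psi_t=\psi_t^0+\phi_t+O(t^2),\qquad\phi_t=\frac{\mathrm i}2\int_0^tU^0(t,s)\operatorname{sgn}(\mathcal Z)\,\psi_s^0\,ds.$$
The parts of $\psi_t$ that are even and odd in $\xi$ are thus $\psi_{\rm e}=\psi_t^0+O(t^2)$ and $\psi_{\rm o}=\phi_t+O(t^2)$. Since $\mathcal Y$ is odd, the two moment bounds above give
$$\mathbb E\langle\mathcal Y\rangle_t=2\operatorname{Re}\mathbb E\langle\psi_{\rm e},\mathcal Y\psi_{\rm o}\rangle=2\operatorname{Re}\mathbb E\langle\mathcal Y\psi_t^0,\phi_t\rangle+O(t^2).$$

Average over $\xi$ and move $Z_i$ through $U^0(t,s)$. Because $Z_i$ commutes with the classical energy, $\|[U^0(t,s),Z_i]\|\le2\Gamma(0)t$. Using also $\langle\bar X\rangle_t^0=\langle\bar X\rangle_t+O(t)$, we obtain
$$\mathbb E\langle\mathcal Y\rangle_t=-\sqrt{2/\pi}\;t\,\big(1-\nu(t)\big)+O(t^2).$$
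For small $t$, either $\nu(t)\ge1/2$, or this identity and (E1) give $\nu(t)\ge ct^2$. This proves (a).

### 2. One layer

Choose $\beta_1=\pm\pi/4$ so that the output is a measurement of the operators $-Y_i$ just after the phase step. Then $\mathbb E\,\mathrm{adv}=-\mathbb E\langle\operatorname{sgn}\mathcal Y\rangle$.

For either energy, let $\Delta$ be its change under one spin flip, with the first pattern removed. Then
$$\mathbb E\langle\bar X\rangle^0=\mathbb E\cos(\theta\Delta)\ge1-\tfrac12\theta^2\,\mathbb E\Delta^2.\tag{E2}$$
The patterns contribute independent centered terms to $\Delta$. Hence $\mathbb E\Delta^2\le M\arccos(1-2/N)/\pi\le C\sqrt N$ for $E$, and $\mathbb E\Delta^2\le4M/N$ for $E^{(1)}$.

For the energy $E$, the state is $e^{\mathrm i(\theta/2)\operatorname{sgn}\mathcal Z}\psi^0$ up to a phase. Parity in $\xi$ gives
$$\mathbb E\,\mathrm{adv}=\sin\theta\ \operatorname{Im}\mathbb E\langle\operatorname{sgn}\mathcal Y\operatorname{sgn}\mathcal Z\rangle^0.$$
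Write $\frac2\pi\arcsin u=\sum_na_nu^n$, where $a_n\ge0$ and $\sum_na_n=1$. Apply the arcsine law for Gaussian signs in the eigenbases of the $Y_i$ and the $Z_i$:
$$\mathbb E_\xi\operatorname{sgn}\mathcal Y\operatorname{sgn}\mathcal Z=\sum_n\frac{a_n}{N^n}\sum_{i_1,\dots,i_n}Y_{i_1}\cdots Y_{i_n}Z_{i_1}\cdots Z_{i_n}=\sum_na_n(\mathrm i\bar X)^n+o(1).$$
The last step holds in operator norm, since a fraction $O(n^2/N)$ of the index tuples has a repetition. Thus
$$\mathbb E\,\mathrm{adv}=\tfrac2\pi\sin\theta\,\big(\mathbb E\langle\operatorname{arsinh}\bar X\rangle^0+o(1)\big).$$
On $[-1,1]$ we have $\operatorname{arsinh}u\ge\operatorname{arsinh}1-(1-u)$. Taking $\theta$ to be a small constant times $N^{-1/4}$ in (E2) proves (b).

For the energy $E^{(1)}$, the state is $\psi^0+\frac{\mathrm i\theta}2(\mathcal Z-|\mathcal Z|)\psi^0$, up to an error of root mean square norm $O(\theta^2)$. Parity now gives
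$$\mathbb E\,\mathrm{adv}=\sqrt{2/\pi}\;\theta\,\mathbb E\langle\bar X\rangle^0+O(\theta^2).$$
By (E2), a small constant $\theta$ proves (c). ∎
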